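# Minimal Recurrent Networks for Conditional Distribution Learning in Channel Equalization

Claude

*Autonomous unpublished manuscript*

*Abstract*— **The partial likelihood theory of neural network equalizers assumes that some choice of weights reproduces the true conditional distribution of the transmitted symbol. We determine how many state variables a network needs for this to be possible once the training symbols are no longer supplied. For every real linear channel of memory $L$ in white Gaussian noise, every real alphabet of $M$ symbols, and every signal-to-noise ratio, the answer is $D=d(M^{L/d}-1)$, where $d$ is the greatest common divisor of the lags at which the channel autocorrelation is nonzero. A network with $D$ state variables can be exact. Every architecture with fewer has a floor in both relative entropy and excess symbol error probability, uniformly over all weights. The same number governs digital receivers: coming within $\epsilon$ of the optimum, by either criterion, takes $(D/2)\log_2(1/\epsilon)+O(1)$ bits of memory. The proof computes the Lie algebra generated by the forward recursion of the channel and shows that hard decisions alone determine the state of that recursion locally.**

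## I. Introduction

NEURAL network equalizers can be viewed as models of the conditional distribution of a transmitted symbol. Adalı, Liu, and Sönmez [2] developed this view for dependent observations by means of partial likelihood (PL). They related maximum PL estimation to minimization of the accumulated relative entropy (ARE) and studied its large sample behavior. Their formulation admits recurrent networks, and it allows the past symbols to be omitted from the conditioning, as they must be after training. It rests on the hypothesis that a weight vector $\boldsymbol\theta_0$ reproduces the true conditional distribution. We ask *how large a network must be, for a given channel, before such a $\boldsymbol\theta_0$ can exist.*

When the past symbols are supplied and there is no decision delay, a single layer suffices, since the interference can be subtracted. Without them, the classical solution is the forward recursion [1], [3], which stores $M^L-1$ probabilities. This count does not show that so many are needed. The recursion is driven by one scalar per step, and the channel has only $L+1$ parameters, so the stored probabilities might lie on a surface of much smaller dimension. For Gaussian inputs, the Kalman filter stores only $L$ data-dependent numbers. The good performance of small recurrent equalizers [11] makes it natural to suspect a similar reduction for finite alphabets.

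One reduction is known. If the nonzero taps lie on a common grid, the trellis splits into smaller parallel trellises [14]. Mietzner *et al.* [15] found that general sparse channels admit no such splitting, but this does not exclude other changes of variables. For hidden Markov processes, the memory needed for prediction has been bounded above in terms of the dimension of the set of filter states [13], and this dimension is usually estimated numerically [9], [13]. For a single quantization of a channel output, Kartowsky and Tal [10] obtained the power law of the information loss in the worst case over channels. To our knowledge, the minimal state dimension for an arbitrary given intersymbol interference channel has not been determined.

We determine it for all real linear channels, with no exceptional taps, alphabets, or noise levels. The only possible reduction is a parallel splitting, and it is governed by the autocorrelation of the taps. Sufficiency follows by combining Ungerboeck's form of the likelihood [16] with the idea of [14]. Our main contribution is the converse, which holds even for receivers that are judged only by their error probability. We also obtain matching upper and lower bounds for receivers with finitely many states.

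The use of Lie algebras to study the dimension of a filter goes back to Brockett and Clark [5]. We also borrow the accessibility argument of discrete-time control theory [8], a step familiar from the universality of quantum gates [6], covering estimates from tame geometry [18], and the Hilbert metric analysis of filter approximations [4], [12].

Section II formulates the problem and states the results. Section III describes the structure of the forward recursion and applies the results to several channels. Section IV concludes, and the longer proofs are collected in the appendixes.

## II. Distribution Learning by Recurrent Networks

### A. Problem Formulation

Let $\mathcal S=\{a_1<\cdots<a_M\}\subset\mathbb R$, with $M\ge2$. Training ends at time $0$, and the last training symbols $x_{1-L},\dots,x_0\in\mathcal S$ are known constants. The symbols $x_1,x_2,\dots$ are independent, with $P(x_n=a)=\pi(a)>0$ for $a\in\mathcal S$. The receiver observes

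$$y_n=\sum_{k=0}^{L}h_kx_{n-k}+\xi_n,\qquad L\ge1,\quad h_0h_L\ne0, \tag{1}$$

where the taps are real and $\xi_n$ is white Gaussian noise, independent of the symbols. We scale the noise variance to one, so the signal-to-noise ratio is absorbed into the taps.

Let $\mathcal F_n=\sigma\{y_1,\dots,y_n\}$, and fix a decision delay $0\le\Delta\le L$. The distribution to be learned is

$$p_n(a)=P(x_{n-\Delta}=a\mid\mathcal F_n).$$

An *equalizer* consists of an initial state $s_0$ and measurable maps

$$s_n=F_n(s_{n-1},y_n),\qquad q_n=G_n(s_{n-1},y_n), \tag{2}$$

where $q_n$ is a probability mass function on $\mathcal S$. Its decision $\hat x_n$ is the first maximizer of $q_n$. Define

$$i_n=\sum_{a}p_n(a)\ln\frac{p_n(a)}{q_n(a)},\qquad \varepsilon_n=\max_a p_n(a)-p_n(\hat x_n).$$

The sum $\sum_{t\le n}i_t$ is the ARE. The mean of $\varepsilon_n$ is the amount by which the symbol error probability exceeds that of the maximum *a posteriori* (MAP) detector with the same delay. The corresponding rates are

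$$\bar{\mathcal I}=\liminf_{n\to\infty}\frac1n\sum_{t=1}^nE\{i_t\},\qquad \bar\varepsilon=\liminf_{n\to\infty}\frac1n\sum_{t=1}^nE\{\varepsilon_t\}. \tag{3}$$

*Definition 1:* An *architecture with $k$ state variables* is a pair of maps $F(s,y,\boldsymbol\theta)$ and $G(s,y,\boldsymbol\theta)$, each computed by a fixed finite number of arithmetic operations, exponentials, logarithms, and comparisons. The state $s$ consists of $k$ real numbers and any fixed number of bits. An equalizer has this architecture if $F_n=F(\cdot,\cdot,\boldsymbol\theta_n)$ and $G_n=G(\cdot,\cdot,\boldsymbol\theta_n)$ for a sequence of weights chosen at time $0$.

This definition covers sigmoidal, radial basis, rectifier, threshold, and gated networks of any fixed width and depth. Neither the states nor the weights need be bounded. Fed-back hard decisions are not counted in $k$. Stored channel outputs are counted, as are any weights that continue to adapt to the data.

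### B. Number of State Variables and Number of Bits

Let

$$r_k=\sum_{i=0}^{L-k}h_ih_{i+k},\qquad d=\gcd\{1\le k\le L:r_k\ne0\},\qquad D=d\,(M^{L/d}-1). \tag{4}$$

Since $r_L=h_0h_L\neq0$, the integer $d$ divides $L$. Below, $c$ and $C$ denote positive constants that depend only on the channel, the source, and the delay. Their values may change from line to line.

*Theorem 1:* For every channel (1), the following statements hold.

1) There are an architecture with $D$ state variables and a constant weight vector $\boldsymbol\theta_0$ such that $q_n=p_n$ for all $n$.
2) For every architecture with fewer than $D$ state variables, there is a $\delta>0$ such that $\bar{\mathcal I}\ge\delta$ and $\bar\varepsilon\ge\delta$ for every choice of weights.

Part 1) is proved in Section III-A and part 2) in Appendix C. Thus $D$ is the least state dimension at which the hypothesis of [2] can hold for the filtration $\mathcal F_n$. Below that dimension, no training criterion and no amount of training bring a given architecture arbitrarily close to the MAP error probability.

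The floor $\delta$ must depend on the architecture, because larger architectures can store more bits. The next theorem gives the value of those bits.

*Theorem 2:* Let the infima below range over all equalizers (2) whose state takes at most $Q$ values. Then, for all $Q\ge1$,

$$cQ^{-2/D}\le\inf\bar{\mathcal I}\le CQ^{-2/D},\qquad cQ^{-2/D}\le\inf\bar\varepsilon\le CQ^{-2/D}. \tag{5}$$

Both upper bounds are attained by one time-invariant equalizer.

Appendix C proves the lower bounds, and Appendix D the upper bounds. The lower bounds allow time-varying receivers with unlimited computation. The upper bounds come from a fixed-point implementation of the forward recursion, which is therefore optimal in memory up to an additive constant number of bits.

The linear case also settles the ARE question for typical nonlinear channels.

*Corollary 1:* Replace the sum in (1) by $\psi(x_{n-L},\dots,x_n)$. For Lebesgue almost every function $\psi:\mathcal S^{L+1}\to\mathbb R$, part 1) of Theorem 1 and the ARE bound in part 2) hold with $D=M^L-1$. They also hold for a linear channel with $d=1$ followed by the distortion $v\mapsto v+\kappa v^3$, for all $\kappa$ outside a discrete set.

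The corollary is proved at the end of Appendix C.

## III. Structure of the Forward Recursion and Its Application to Equalizer Size

### A. Factorization of the Conditional Distribution

Write $(u_0,\dots,u_L)$ for a value of $(x_{n-L},\dots,x_n)$. For $1\le i\le j\le L$, the difference $u_iu_j-u_{i-1}u_{j-1}$ has the form $\phi(u_1,\dots,u_L)-\phi(u_0,\dots,u_{L-1})$. Hence there is a quadratic form $\Phi$ such that

$$\frac12\Big(\sum_{i=0}^Lh_{L-i}u_i\Big)^2=\frac{r_0u_L^2}{2}+u_0\sum_{k=1}^Lr_ku_k+\Phi(u_1,\dots,u_L)-\Phi(u_0,\dots,u_{L-1}).$$

Let $V=(\mathbb R^{\mathcal S})^{\otimes L}$ be the space of functions on $\mathcal S^L$. We call its tensor factors *sites* $1,\dots,L$. Put $\nu=e^{-\Phi}\in V$ and $\omega(a)=\pi(a)e^{-r_0a^2/2}$, and define

$$(A(y)\alpha)(u_1,\dots,u_L)=\sum_{u_0}\omega(u_L)\exp\Big(y\sum_{i=0}^Lh_{L-i}u_i-u_0\sum_{k=1}^Lr_ku_k\Big)\alpha(u_0,\dots,u_{L-1}). \tag{6}$$

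Let $\alpha_0$ be the indicator of the known initial symbols, and let $\alpha_n=A(y_n)\alpha_{n-1}$. By Bayes' rule, the conditional probability of $(u_0,\dots,u_L)$ given $\mathcal F_n$ is proportional to $\nu(u_1,\dots,u_L)$ times the summand in (6), evaluated at $y_n$ and $\alpha_{n-1}$. Since $\Delta\le L$, we obtain $p_n$ by applying to $\alpha_{n-1}$ a nonnegative matrix that depends on $y_n$, and then normalizing. We will also use the formula

$$p_n(a)\propto\nu^TA(y_n)\cdots A(y_{n-\Delta+1})\,\Pi_a\,\alpha_{n-\Delta},\qquad n>\Delta, \tag{7}$$

where $\Pi_a$ is multiplication by the indicator of $u_L=a$.

For an $M\times M$ matrix $X$, let $X_i$ denote its action at site $i$. Define

$$Z=\operatorname{diag}(a_1,\dots,a_M),\qquad K(a,b)=\omega(a)e^{-r_Lab},\qquad R=\exp\Big(-Z_L\sum_{k<L}r_kZ_k\Big).$$

Let $S$ be the cyclic shift $(S\alpha)(u_1,\dots,u_L)=\alpha(u_L,u_1,\dots,u_{L-1})$. Then

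$$A(y)=\exp\Big(y\sum_{i=1}^Lh_{L-i}Z_i\Big)\,K_L\,e^{yh_LZ_L}\,R\,S. \tag{8}$$

By Rolle's theorem, a nontrivial combination of $M$ distinct real exponentials has at most $M-1$ real zeros, counted with multiplicity. Therefore $K$ and $A(y)$ are invertible.

Group the sites by their residues modulo $d$, so that $V=V_1\otimes\cdots\otimes V_d$ with $\dim V_j=M^{L/d}$. Site $L$ belongs to $V_d$. The shift permutes these factors cyclically, $R$ acts only on $V_d$, and the remaining matrices in (8) act site by site. Consequently, $A(y)$ maps product vectors to product vectors, and

$$\alpha_n=\alpha_n^{1}\otimes\cdots\otimes\alpha_n^{d}.$$

Normalize each factor to have sum one, and omit one entry from each. The remaining $D$ numbers form a vector $\beta_n$. Both $\beta_n$ and $p_n$ are computed from $(\beta_{n-1},y_n)$ by arithmetic operations and exponentials. This proves part 1) of Theorem 1.

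### B. Reachable Distributions

We next show that no further constraint is hidden in the recursion. Let $\mathcal G$ be the group of matrices $B_1\otimes\cdots\otimes B_d$ with $B_j\in GL(V_j)$. Its Lie algebra $\mathfrak g$ is spanned by the matrices that act on a single factor $V_j$.

For a *word* $\mathbf z=(z_1,\dots,z_m)$ of channel outputs, put $A(\mathbf z)=A(z_m)\cdots A(z_1)$ and

$$T(\mathbf z)=\operatorname{span}\Big\{I,\ \frac{\partial A(\mathbf z)}{\partial z_i}A(\mathbf z)^{-1},\ 1\le i\le m\Big\}.$$

By (8), conjugation by $A(y)$ preserves $\mathfrak g$, and $T(\mathbf z)\subset\mathfrak g$. We call $\mathbf z$ *regular* if $T(\mathbf z)=\mathfrak g$.

*Proposition 1:* There is an $m$ such that the regular words form an open set of full measure in $\mathbb R^m$. Every extension of a regular word is regular.

This proposition is the main step, and Appendix A contains its proof. By the submersion theorem, it has the following consequence. If $\mathbf z$ is regular and $B\in\mathcal G$ is sufficiently close to $I$, there is a nearby regular word $\mathbf z'$ with

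$$A(\mathbf z')\propto B\,A(\mathbf z). \tag{9}$$

Let $\mathcal P\subset\mathbb R^D$ be the open set of coordinates of strictly positive product vectors.

*Proposition 2:* There are a ball $U\subset\mathcal P$ and an $n_0$ such that, for all $n\ge n_0$, the law of $\beta_n$ dominates $c$ times Lebesgue measure on $U$.

### C. Recovery of the State from Decisions

A receiver that reports only decisions might be able to ignore part of $\beta_n$. The next result excludes this.

Suppose that $\beta_n=\beta$ and that the next $t>\Delta$ outputs form the word $\mathbf z$. For symbols $b\ne b'$, the difference

$$g(\beta,\mathbf z)=p_{n+t}(b)-p_{n+t}(b') \tag{10}$$

is a smooth function that does not depend on $n$. We call $(\mathbf z,b,b')$ a *simple tie at $\beta$* if $b$ and $b'$ are the only two maximizers of $p_{n+t}$ and $\nabla_{\mathbf z}g\ne0$.

*Proposition 3:* At every $\beta\in\mathcal P$, there are $D$ simple ties whose gradients $\nabla_\beta g$ are linearly independent.

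Propositions 2 and 3 are proved in Appendix B. They show that the positions of $D$ future decision thresholds are local coordinates for the state, and that these positions fill a $D$-dimensional region. A nearly optimal receiver has to remember all of them.

### D. Examples

Table I evaluates (4) for binary transmission. Its first two rows use the multipath responses of [2], taken here at the symbol rate and without a nonlinearity.

**TABLE I. Number of State Variables for $M=2$**

| $H(z)$ | $L$ | $d$ | $D$ |
|---|---|---|---|
| $1+0.5z^{-1}$ or $0.5+z^{-1}$ | 1 | 1 | 1 |
| $1+0.5z^{-6}+0.25z^{-16}$ | 16 | 2 | 510 |
| $1+0.5z^{-7}+0.25z^{-16}$ | 16 | 1 | 65535 |
| $1+2z^{-1}+2z^{-2}+2z^{-3}+z^{-4}$ | 4 | 1 | 15 |
| $1+2z^{-1}+2z^{-2}-2z^{-3}+z^{-4}$ | 4 | 4 | 4 |

The third row shows that a channel with only three nonzero taps can require the whole forward vector. In the last row no tap vanishes, but $r_1=r_2=r_3=0$, and $L$ variables suffice. Since $D$ depends on the channel only through its magnitude response, minimum-phase and nonminimum-phase channels with the same spectrum need the same number of state variables.

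## IV. Conclusions

We have found the least state dimension at which a recurrent network can represent the conditional symbol distribution of a linear Gaussian channel. The same number $d(M^{L/d}-1)$ is needed to attain the minimum error probability, and it fixes the rate at which digital receivers approach the optimum.

These results concern exact or asymptotic optimality. Our constants are not explicit, and the floor in Theorem 1 may be too small to matter at a given practical tolerance. Estimating it, and classifying the exceptional nonlinear channels in Corollary 1, remain open.

## Appendix A
## Proof of Proposition 1

Write $\operatorname{Ad}(B)X=BXB^{-1}$. For the word $\mathbf z$ followed by $\mathbf z'$, the product rule gives

$$T(\mathbf z,\mathbf z')=T(\mathbf z')+\operatorname{Ad}(A(\mathbf z'))\,T(\mathbf z). \tag{11}$$

This proves the assertion about extensions.

*Step 1: The generic tangent space is a Lie algebra.* Choose a length $m$ at which the maximum of $\dim T(\mathbf z)$ over all words is attained. Call a word of length $m$ generic if it attains this maximum. By analyticity, the generic words form an open set of full measure.

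If $\mathbf z$ and $\mathbf z'$ are generic, both summands in (11) have maximal dimension, so they coincide. Fixing $\mathbf z'$ shows that $T(\mathbf z)$ is the same space $\mathfrak t$ for every generic $\mathbf z$.

Now take a word of length $m+1$, ending in $y$, whose first $m$ letters and last $m$ letters are both generic. By (11) and maximality, its tangent space equals $\mathfrak t$. It also contains $T(y)$ and $\operatorname{Ad}(A(y))\mathfrak t$. Hence

$$A'(y)A(y)^{-1}\in\mathfrak t,\qquad \operatorname{Ad}(A(y))\,\mathfrak t=\mathfrak t \tag{12}$$

for almost every $y$, and by continuity for every $y$.

It follows that $\operatorname{Ad}(A(\mathbf z')A(\mathbf z)^{-1})$ preserves $\mathfrak t$. Differentiating in $\mathbf z'$ at a generic $\mathbf z'=\mathbf z$ gives $[\mathfrak t,\mathfrak t]\subset\mathfrak t$. It remains to prove that $\mathfrak t=\mathfrak g$.

*Step 2: The algebra contains all matrices acting at site $L$.* Put $N=KZK^{-1}$. From (8),

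$$A'(y)A(y)^{-1}=\sum_{i=1}^Lh_{L-i}Z_i+h_L\sum_\gamma e^{yh_0\gamma}N^{(\gamma)}_L,$$

where $N^{(\gamma)}$ retains the entries $N_{ij}$ with $a_i-a_j=\gamma$ and has zeros elsewhere. Distinct exponentials are linearly independent, and $h_0h_L\ne0$. Thus (12) gives $N_L^{(\gamma)}\in\mathfrak t$ for each $\gamma\ne0$. We show that the Lie algebra $\mathfrak s$ generated by these $N^{(\gamma)}$ is $\mathfrak{sl}_M$, the algebra of all traceless matrices.

Let $\varphi_j$ be the combination of the functions $t\mapsto e^{-r_Ltb}$, $b\in\mathcal S$, that satisfies $\varphi_j(a_i)=\delta_{ij}$. Then

$$N_{ij}=-\frac{\omega(a_i)}{r_L\,\omega(a_j)}\,\varphi_j'(a_i).$$

The function $\varphi_j$ has the $M-1$ zeros $a_i$, $i\ne j$. These zeros are therefore simple, and there are no others. Since $\varphi_j(a_j)>0$, the derivative $\varphi_j'(a_i)$ has sign $(-1)^{i-j}\operatorname{sgn}(i-j)$ for $i\ne j$.

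Reverse the sign of every second basis vector. In this basis, all entries of $N$ above the diagonal are nonzero and have one sign, and all entries below it have the opposite sign. Let $e_{ij}$ denote the matrix units in this basis.

The extreme differences $\gamma=\pm(a_M-a_1)$ each occur once. Thus $e_{1M}$, $e_{M1}$, and their commutator $H=e_{11}-e_{MM}$ belong to $\mathfrak s$. The components of any element of $\mathfrak s$ in the eigenspaces of $X\mapsto[H,X]$ also belong to $\mathfrak s$.

Fix $1<j<M$. If $a_1+a_M-a_j\notin\mathcal S$, the component of $N^{(a_1-a_j)}$ with eigenvalue $1$ is $N_{1j}e_{1j}$, so $e_{1j}\in\mathfrak s$. Otherwise, write $a_1+a_M-a_j=a_l$. The component of $N^{(a_1-a_j)}$ with eigenvalue $1$ and the component of $N^{(a_M-a_j)}$ with eigenvalue $-1$ are

$$X=N_{1j}e_{1j}+N_{lM}e_{lM},\qquad Y=N_{Mj}e_{Mj}+N_{l1}e_{l1}.$$

We have

$$[e_{1M},Y]=N_{Mj}e_{1j}-N_{l1}e_{lM}.$$

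The two coefficients of $X$ have the same sign, whereas those of $[e_{1M},Y]$ have opposite signs. These matrices are therefore independent, and again $e_{1j}\in\mathfrak s$.

The same argument applied to $N^T$ gives $e_{j1}\in\mathfrak s$. These matrix units generate $\mathfrak{sl}_M$. Since $I\in\mathfrak t$, every matrix acting at site $L$ belongs to $\mathfrak t$.

*Step 3: Extension to the other sites.* Under commutation with $\mathfrak{sl}_M$, the $M\times M$ matrices split into the scalars and the absolutely irreducible module $\mathfrak{sl}_M$. By Step 2, therefore,

$$\mathfrak t=(\mathfrak a\otimes I)\oplus(\mathfrak b\otimes\mathfrak{sl}_M) \tag{13}$$

for some spaces $\mathfrak a$ and $\mathfrak b$ of matrices acting on the first $L-1$ sites. In particular, $\operatorname{Ad}(K_L)$ preserves $\mathfrak t$.

Suppose that $\mathfrak t$ contains all matrices acting at site $i+1$, where $1\le i<L$. For $j\ne l$, it contains

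$$\operatorname{Ad}(A(0))(e_{jl})_{i+1}=(e_{jl})_i\,\big(Ke^{-r_i(a_j-a_l)Z}K^{-1}\big)_L.$$

The matrix at site $L$ has positive trace, so (13) gives $(e_{jl})_i\in\mathfrak t$. By downward induction, $\mathfrak t$ contains all matrices acting at any one site.

If $r_i\ne0$, the matrix at site $L$ is also nonscalar, so (13) gives $(e_{jl})_i\otimes\mathfrak{sl}_M\subset\mathfrak t$. Taking commutators at site $i$, we obtain all matrices acting on the pair $\{i,L\}$.

Hence $R$ is the exponential of an element of $\mathfrak t$, and $\operatorname{Ad}(R)$ preserves $\mathfrak t$. Since $A(0)=K_LRS$, so does $\operatorname{Ad}(S)$. Thus $\mathfrak t$ contains all matrices acting on any pair of sites whose difference modulo $L$ is a lag $i<L$ with $r_i\ne0$. The graph formed by these pairs has the residue classes modulo $d$ as its connected components.

Finally, suppose that $\mathfrak t$ contains all matrices acting on a set of sites with tensor product $V'$, and add an adjacent site. The space $\mathfrak{sl}(V')\otimes\mathfrak{sl}_M$ is irreducible under $\mathfrak{sl}(V')\oplus\mathfrak{sl}_M$. The connecting pair supplies a nonzero element of this space in $\mathfrak t$. Hence $\mathfrak t$ contains all matrices acting on the enlarged set. Repeating this within each component gives $\mathfrak t=\mathfrak g$. ∎

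## Appendix B
## Proofs of Propositions 2 and 3

We use the following observation here and in Appendix C. Given $\mathcal F_n$, any fixed number of subsequent outputs has a density that is a mixture of unit-covariance Gaussians with bounded means. This density is bounded below on each bounded set, uniformly in $n$ and in the past.

*Proof of Proposition 2:* The matrix $A(0)^L$ is strictly positive. By the Perron–Frobenius theorem, the normalized vectors $A(0)^j\alpha$ converge to a positive vector $\alpha^*$, uniformly over probability vectors $\alpha$. As a limit of product vectors, $\alpha^*$ is a product vector.

Let $\mathbf z^*\in\mathbb R^m$ be regular. The map taking $\mathbf z$ to the coordinates of $A(\mathbf z)\alpha^*$ has rank $D$ at $\mathbf z^*$, because $\mathfrak g$ can move each factor in any direction. Choose $D$ letters with a nonsingular Jacobian, and apply the inverse function theorem with the other letters and the initial vector as parameters. We obtain a ball $U\subset\mathcal P$, a neighborhood $U_0$ of $\alpha^*$ among normalized product vectors, and a box around $\mathbf z^*$ with the following property. For every $\alpha\in U_0$, the image of Lebesgue measure on the box dominates $c$ times Lebesgue measure on $U$.

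For a sufficiently large fixed $j$, every word in a small neighborhood of $0\in\mathbb R^j$ carries all product probability vectors into $U_0$, after normalization. Applying the density bound to the last $j+m$ outputs proves the proposition. ∎

*Proof of Proposition 3:* It suffices to find, for each nonzero $v\in\mathbb R^D$, a simple tie with directional derivative $\partial_vg\ne0$. Let $\alpha$ be the product vector with coordinates $\beta$. The variation $v$ changes the direction of at least one of its factors. Choose a regular word $\mathbf z$ whose length is such that, after one further letter $z$, this factor has been carried to $V_d$.

Consider the future consisting of $\mathbf z$, then $z$, then $\Delta$ zeros. By (7), the probability of a symbol $a$ is proportional to

$$\mu^T\Pi_a\gamma,\qquad\text{where}\quad\gamma=A(z)A(\mathbf z)\alpha,\quad \mu^T=\nu^TA(0)^\Delta.$$

Both $\mu$ and $A(\mathbf z)\alpha$ are strictly positive. By (6), this distribution concentrates on $a_M$ as $h_0z\to+\infty$ and on $a_1$ as $h_0z\to-\infty$. For some $z$, therefore, at least two symbols $b,b'$ maximize it.

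The word $(\mathbf z,z)$ is regular. Apply (9) with $B=I+\eta(\Pi_b+\Pi_{b'})$ and small $\eta>0$. For the perturbed word, $b$ and $b'$ are the only maximizers. Moreover, the gradient of $g$ with respect to the word is nonzero, because the tangent space $\mathfrak g$ contains $\Pi_b$. We have obtained a simple tie.

If $\partial_vg=0$, we perturb once more. Write the current vector as $\gamma=\gamma'\otimes\gamma^d$, with $\gamma^d\in V_d$. By the choice of length and the invertibility of the maps between factors, $\partial_v\gamma^d$ is not parallel to $\gamma^d$. Choose $\phi\in V_d$ such that

$$\phi^T\gamma^d=0,\qquad\phi^T\partial_v\gamma^d=1.$$

Let $e$ be a standard basis vector of $V_d$ with $u_L=b$. Apply (9) with the matrix that acts as $I+\eta e\phi^T$ on $V_d$. Up to a common scalar, this leaves $\gamma$ unchanged and adds $\eta\,\gamma'\otimes e$ to $\partial_v\gamma$. The tie remains simple, and $\partial_vg$ changes by

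$$\eta\,(1-g)\,\frac{\mu^T(\gamma'\otimes e)}{\mu^T\gamma}\ne0. \tag{14}$$

This gives the required tie. ∎

## Appendix C
## Proofs of the Lower Bounds and Corollary 1

*Step 1: Local coordinates.* Let $\beta^*$ be the center of the ball $U$ in Proposition 2. Take $D$ simple ties at $\beta^*$ from Proposition 3, with lengths $t_i$, symbols $b_i,b_i'$, and functions $g_i$.

In the $i$th word, single out a letter $z$ with $\partial g_i/\partial z>0$, exchanging $b_i$ and $b_i'$ if necessary. Denote the other letters by $\mathbf w_i$. By the implicit function theorem, we can shrink $U$ and choose boxes $\mathcal W_i\times\Lambda_i$ around these words so that the following statements hold throughout.

1) The two most probable symbols are $b_i$ and $b_i'$. There is a smooth threshold $\tau_i(\beta,\mathbf w_i)\in\Lambda_i$ such that $g_i$ has the sign of $z-\tau_i$ and $|g_i|\ge c|z-\tau_i|$.
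2) For any fixed choice of one word from each box, both maps $\beta\mapsto(g_i)_{i\le D}$ and $\beta\mapsto(\tau_i)_{i\le D}$ satisfy

$$\|\Psi(\beta)-\Psi(\beta')\|\ge c\|\beta-\beta'\|,\qquad\beta,\beta'\in U, \tag{15}$$

where $\Psi$ denotes either map.

For the second statement, note that $\nabla_\beta\tau_i=-\nabla_\beta g_i/(\partial g_i/\partial z)$. Each Jacobian is therefore uniformly close to a fixed invertible matrix.

*Step 2: Reduction to approximation in $\mathbb R^D$.* Fix an equalizer and a time $n\ge n_0$. Its output at time $n+t_i$ is a function of $s_n$ and the intervening word. Let $\hat g_i=q_{n+t_i}(b_i)-q_{n+t_i}(b_i')$. Pinsker's inequality bounds the relative entropy at that time below by $(g_i-\hat g_i)^2/2$.

For decisions, define

$$\hat\tau_i(s_n,\mathbf w_i)=\inf\Lambda_i+\big|\{z\in\Lambda_i:\hat x_{n+t_i}=b_i'\}\big|,$$

where $|\cdot|$ denotes Lebesgue measure. If $\beta_n\in U$, the equalizer differs from the MAP detector on a subset of $\Lambda_i$ of measure at least $|\hat\tau_i-\tau_i|$. Each such decision costs at least $c|z-\tau_i|$. Hence

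$$\int_{\Lambda_i}\varepsilon_{n+t_i}\,dz\ge c(\hat\tau_i-\tau_i)^2.$$

For fixed words, let $\mathcal X\subset\mathbb R^D$ be the set of values of $(\hat g_i)$, or of $(\hat\tau_i)$, as $s_n$ ranges over all states. Let $\ell_t$ denote the corresponding loss, $i_t$ or $\varepsilon_t$. Condition on $\mathcal F_n$ and integrate over the boxes. The density bound of Appendix B and Proposition 2 give

$$\sum_{i=1}^DE\{\ell_{n+t_i}\}\ge c\inf\int_U\operatorname{dist}(\Psi(\beta),\mathcal X)^2\,d\beta, \tag{16}$$

where the infimum is over the choices of words.

Suppose that each such $\mathcal X$ can be covered by $N_\rho$ cubes of side $\rho$. By (15), the set of $\beta\in U$ with $\operatorname{dist}(\Psi(\beta),\mathcal X)\le\rho$ has volume at most $CN_\rho\rho^D$. If this is at most $|U|/2$, the right side of (16) is at least $c\rho^2$. Averaging over $n$, we obtain a constant $c_0>0$ such that

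$$N_\rho\rho^D\le c_0\quad\Longrightarrow\quad\bar{\mathcal I}\ge c\rho^2\ \text{ and }\ \bar\varepsilon\ge c\rho^2. \tag{17}$$

For an equalizer with $Q$ states, take $N_\rho=Q$ and $\rho=(c_0/Q)^{1/D}$. This proves the lower bounds in Theorem 2.

*Step 3: Architectures with $k<D$.* Wilkie's theorem [17] states that the real field with exponentiation is o-minimal. We use two standard consequences for sets definable in this structure [7]:

- The members of a definable family have a uniformly bounded number of connected components.
- Definable maps do not increase dimension, and a definable subset of $\mathbb R^{k+1}$ of dimension at most $k$ has measure zero.

The functions $\hat g_i$ are definable in the state, the word, and the finitely many weights used between times $n+1$ and $n+t_i$. So are the $\hat\tau_i$, since they involve the total length of a uniformly bounded number of intervals. Thus the sets $\mathcal X$ lie in a fixed bounded box, have dimension at most $k$, and belong to a definable family that does not depend on $n$ or on the weights. Their intersections with affine subspaces have a uniformly bounded number of components.

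We recall the resulting covering argument (cf. [18]). For $\rho\le1$, translate a grid of mesh $\rho$ so that $\mathcal X$ misses all grid flats of dimension less than $D-k$. This is possible because its projections onto $k+1$ coordinates have measure zero.

In each closed cube meeting $\mathcal X$, choose a face of least dimension that meets $\mathcal X$, possibly the cube itself. The relative boundary of this face misses $\mathcal X$. The face therefore contains a whole component of the intersection of $\mathcal X$ with the flat that it spans. Only $O(\rho^{-k})$ grid flats of dimension at least $D-k$ meet the box, and each face belongs to at most $2^D$ cubes.

Hence we can take $N_\rho=C'\rho^{-k}$, where $C'$ depends on the architecture but not on its weights. Since $k<D$, a sufficiently small fixed $\rho$ satisfies (17). This proves part 2) of Theorem 1. ∎

*Proof of Corollary 1:* Use the ordinary forward matrix, with nonzero entries $\pi(u_L)\exp(y\psi-\psi^2/2)$, and take $\nu=\mathbf 1$ and $\mathcal G=GL(V)$. This gives an exact equalizer with $M^L-1$ variables. For a linear channel with $d=1$, the matrix differs from (6) by a fixed diagonal conjugation, so Proposition 1 supplies a regular word.

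For this word, invertibility and regularity are expressed by the nonvanishing of an analytic function of $\psi$. They therefore hold for almost every $\psi$. Along the stated family of distortions, they hold for all $\kappa$ outside a discrete set.

The proof of Proposition 2 uses only one regular word and the positivity of $A(0)^L$, so it still applies. The ARE argument above needs $D$ functions (10) with independent gradients, but does not need ties. Such functions are supplied by the perturbation (14), applied at any regular word, since $g<1$. Steps 1–3, restricted to the $g_i$, now give the ARE bound. ∎

## Appendix D
## Proof of the Upper Bounds in Theorem 2

*Step 1: The equalizer.* Fix an integer $J\ge1$, and start from $\hat\alpha_0=\mathbf 1$. At each step, form $A(y_n)\hat\alpha_{n-1}$, scale each of its $d$ factors to have largest entry one, and round every entry of each factor upward to a multiple of $1/J$. Call the resulting product $\hat\alpha_n$. Compute $q_n$ from $(\hat\alpha_{n-1},y_n)$ by the formula for $p_n$.

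This equalizer has at most $M^LJ^D$ states. We show that both expected losses are at most $C/J^2$ for all sufficiently large $n$. Taking $J=\lfloor(Q/M^L)^{1/D}\rfloor$ then proves (5). For $Q<M^L$, a constant uniform output suffices after enlarging $C$.

For a positive vector $\alpha$, let $o_i(\alpha)$ be the largest change in $\ln\alpha$ caused by changing site $i$ alone, and put $o_{L+1}=0$. By (6),

$$o_i(A(y)\alpha)\le o_{i+1}(\alpha)+C(1+|y|).$$

Rounding replaces an entry $v$ by a number between $\max(v,1/J)$ and twice that value. It therefore increases $o_i$ by at most $\ln2$. It follows that, before rounding at time $t$, the ratio of the largest to the smallest entry is at most

$$Y_t=\exp\Big(C+C\sum_{i=0}^{L-1}|y_{t-i}|\Big),$$

where $y_t=0$ for $t\le0$.

Consider the Hilbert distance $d_H(\alpha,\alpha')=\max\ln(\alpha/\alpha')-\min\ln(\alpha/\alpha')$. Rounding at time $t$ moves the vector by at most $dY_t/J$ in this distance. Nonnegative matrices without zero rows do not increase $d_H$, and positive diagonal matrices preserve it. A strictly positive matrix contracts it by a factor less than one and maps the nonzero nonnegative vectors into a set of finite diameter [4].

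By (6), every product of $L$ matrices $A(y)$ equals $A(0)^L$ multiplied on both sides by positive diagonal matrices. The contraction is therefore uniform in the outputs. Summing the propagated errors gives, for some $\zeta<1$ and all sufficiently large $n$,

$$d_H(p_n,q_n)\le \frac WJ,\qquad W=C\sum_{t<n}\zeta^{\,n-t}Y_t. \tag{18}$$

Here the initial error $C\zeta^n$ has been absorbed by taking $n$ large. Every moment of $W$ is bounded uniformly in $n$ and $J$. Hoeffding's lemma, applied to $\ln(q_n/p_n)$ under $p_n$, gives $i_n\le W^2/(8J^2)$. This proves the ARE bound.

*Step 2: Near ties.* For distinct symbols $b,b'$, put $\lambda=\ln(p_n(b)/p_n(b'))$. If the equalizer chooses $b'$ when the MAP choice is $b$, then (18) gives $\varepsilon_n\le\lambda\le W/J$. It therefore suffices to prove, for each pair, that

$$E\{W\,\mathbf 1(|\lambda|\le W/J)\}\le C/J+o(1),\qquad n\to\infty. \tag{19}$$

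Divide the outputs up to time $n-\Delta$ into complete blocks of length $m$, numbered backward from that time. Given all the symbols, the outputs are independent Gaussians with bounded means. By Proposition 1, for any $\eta>0$ there is a compact set $\mathcal K$ of regular words that contains each block with conditional probability at least $1-\eta$. Call a block *good* if it lies in $\mathcal K$.

Let $B$ be the product of the matrices $A(y_t)$ over blocks $j-1,\dots,1$. By (8),

$$\|B\|\,\|B^{-1}\|\le\Gamma_j:=\exp\Big(C_0\sum_{t\text{ in blocks }1,\dots,j-1}(1+|y_t|)\Big).$$

Conditional independence gives $E\{\Gamma_j^8\}^{1/4}\le C_1^{j-1}$. The constants $C_0$ and $C_1\ge1$ do not depend on $\mathcal K$. Fix $\eta=1/(4C_1^2)$, and then fix $\mathcal K$.

Multiplying the forward vector at the end of block $j$ by $\exp(vB^{-1}Z_LB)$ multiplies $\alpha_{n-\Delta}$ by $e^{vZ_L}$. By (7), this changes $\lambda$ by $v(b-b')$. The matrix $B^{-1}Z_LB$ belongs to $\mathfrak g$. If block $j$ is good, regularity and compactness show that this infinitesimal change is produced, modulo scalars, by a variation of the block of norm at most $C\Gamma_j$. Thus the gradient of $\lambda$ with respect to that block has norm at least $c/\Gamma_j$ on $\mathcal K$.

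The second derivatives of $\lambda$ with respect to the outputs are differences of conditional covariances of the noiseless outputs, so they are bounded. Cover $\mathcal K$ by grid cubes whose side is a small constant times $1/\Gamma_j$. On each cube that meets $\mathcal K$, one partial derivative of $\lambda$ has magnitude at least $c/\Gamma_j$ throughout. The condition $|\lambda|\le\epsilon$ therefore holds on at most a fraction $C\epsilon\Gamma_j^2$ of that cube. Consequently, given the symbols and all outputs outside block $j$,

$$P(\text{block }j\text{ is good and }|\lambda|\le\epsilon)\le C\epsilon\,\Gamma_j^2. \tag{20}$$

Let $W^\circ\le W$ be the value of $W$ with block $j$ set to zero. It does not depend on that block, and $W\le CW^\circ$ when the block is good. Apply (20) with $\epsilon=CW^\circ/J$. The contribution to (19) of the event that $j$ is the first good block is at most

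$$\frac CJ\,E\{W^2\Gamma_j^2\,\mathbf 1(\text{none of blocks }1,\dots,j-1\text{ is good})\}\le\frac CJ\,(C_1\sqrt\eta)^{j-1}=\frac CJ\,2^{1-j},$$

by Hölder's inequality. These contributions sum to at most $C/J$. The contribution of the event that no block is good tends to zero by the Cauchy–Schwarz inequality. This proves (19) and completes the proof of Theorem 2. ∎
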